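# Minimax estimation of the diffusion coefficient from ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion with time dependent coefficient $\sigma(t)$ is sampled at $m$ possibly irregular times of $[0,1]$, with mesh $O(1/m)$, and only the order of the sampled values is recorded. Suppose that $\sigma$ lies in a known ball of positive Hölder functions of order $s>1/2$ and that the drift is square integrable in time. We show that $\sigma^2/\int\sigma^2$ can be estimated at the rate $m^{-s/(1+2s)}$, in probability, in every $L^p$ norm with $p<\infty$. This rate is optimal even when the values are known. The process may therefore be observed through an arbitrary unknown strictly monotone transformation at no cost in rate. Away from its extremes, the sampled path is recovered at the same rate, up to an affine map.

*Keywords:* Minimax estimation; Diffusion processes; Ranks; Irregular sampling schemes; Level crossings; Reflection principle

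## 1. Introduction

### 1.1. Estimating the diffusion coefficient without a scale

Consider the model

$$dX_t=b_t\,dt+\sigma(t)\,dW_t,\qquad 0\le t\le1. \tag{1.1}$$

Genon-Catalot et al. (1992) estimated $\sigma$ by wavelets. Hoffmann (1997) obtained the minimax rate $m^{-s/(1+2s)}$ for smoothness $s>1$ and for a class of non-equispaced designs. Through Itô's formula, these results extend to

$$dY_t=\tilde b_t\,dt+h(Y_t)\sigma(t)\,dW_t, \tag{1.2}$$

provided $h$ is smooth and *known*. The statistician must thus be told on which scale the volatility depends on time alone.

This paper shows that no such knowledge is needed. We observe $Y_{t_i}=G(X_{t_i})$, where $G$ is strictly monotone and otherwise arbitrary. It may be singular or discontinuous, and $Y$ need not have a quadratic variation. Since we allow every $G$, we work with the ranks of the observations.

Earlier work keeps one component parametric. Fan et al. (2003) and Yu et al. (2009) combine time varying coefficients with a parametric dependence on the state. Bu et al. (2021) allow an unknown twice differentiable $G$, but their hidden diffusion is parametric and stationary, and is observed over a long period. In that setting the marginal law links $G$ to the parameters. On a fixed time interval this link is lost, because the empirical distribution has a random limit. The usual rank statistics of time series, the order patterns of fixed length (Bandt and Shiha, 2007), do not help either; see Proposition 2. To our knowledge, no rate has been published for estimating $\sigma(\cdot)$ from ranks.

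### 1.2. Guidelines

Let $\varepsilon=m^{-s/(1+2s)}$, and let $w^2=m^{-1/(1+2s)}$ be the usual bandwidth. During a time $w^2$ the path moves by about $w$. The argument has two parts.

- *Ranks measure lengths locally.* By comparing visits with crossings, a block of duration $w^2$ measures an interval of length about $w$, in units of the current $\sigma$, with relative error $\varepsilon$.
- *The errors can be centred.* To compare $\sigma$ at distant times, a unit of length must be carried across about $1/w$ adjacent intervals. Bias and noise are both of order $\varepsilon$ at each step, so direct chaining only gives $\varepsilon/w$. We compare two adjacent intervals using only blocks that cross their common endpoint both before and after the measurement. By the reflection principle, all first order biases then cancel, without our having to compute them.

The link between crossings, visits and local time is classical (Azaïs, 1989; Florens-Zmirou, 1993; Jacod, 1998), and the martingale correction in Lemma 1 is of the kind used by Jacod. We also borrow from sequential analysis the idea of stopping at a fixed amount of information (Lai and Siegmund, 1983), and apply it separately at every level.

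### 1.3. Contents

The assumptions are listed in Section 2. Section 3 gives the lower bounds, the estimator and the upper bounds. These are proved in Section 4, apart from four lemmas left to the appendix.

## 2. Statistical model

### 2.1. Basic assumptions

Fix $s>1/2$ and $M>1$, and put $r=\lceil s\rceil-1$.

**A1.** The function $\sigma$ belongs to the class $V$ defined as follows: $1/M\le\sigma\le M$, the derivatives of order at most $r$ are bounded by $M$, and $|\sigma^{(r)}(t)-\sigma^{(r)}(u)|\le M|t-u|^{s-r}$.

**A2.** The drift is progressively measurable in a filtration for which $W$ is a Brownian motion. It ranges over a family, containing $0$, on which $\int_0^1b_t^2dt$ is bounded in probability.

The exponential moment condition of Hoffmann (1997) implies A2.

Ranks do not change when $X$ is multiplied by a positive constant. The target is therefore

$$\bar\sigma^2=\sigma^2\Big/\int_0^1\sigma^2(t)\,dt .$$

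### 2.2. Sampling schemes

The times $0=t_0<\dots<t_m=1$ are deterministic and known, with $\Delta_i=t_i-t_{i-1}\le\delta$. We write $X_i=X_{t_i}$. A *rank estimator* is a function of the comparisons $1\{X_i<X_j\}$. A decreasing $G$ needs no separate treatment, since $-X$ also satisfies (1.1).

The notation $U=O_P(u_\delta)$ is uniform. It means

$$\lim_{K\to\infty}\limsup_{\delta\to0}\ \sup P(|U|>Ku_\delta)=0,$$

where the supremum is over A1, A2 and all schemes of mesh at most $\delta$.

## 3. Main results

### 3.1. Lower bounds

The first bound is the version in probability of Proposition 1 of Hoffmann (1997).

**Proposition 1.** *There is $c>0$ such that, for large $m$, every scheme and every estimator based on the values $X_0,\dots,X_m$,*

$$\sup_{\sigma\in V,\ b=0}P\big(\|\hat\sigma^2-\bar\sigma^2\|_{L^1}\ge c\,m^{-s/(1+2s)}\big)\ge 1/4 .$$

The second shows that comparisons at bounded lags cannot give a consistent estimator.

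**Proposition 2.** *Let $t_i=i/m$. There is $c>0$ such that, for all $m$ and $k\ge1$ and every estimator that only uses the comparisons with $|i-j|\le k$,*

$$\sup_{\sigma\in V,\ b=0}P\big(\|\hat\sigma^2-\bar\sigma^2\|_{L^1}\ge c\,k^{-2}\big)\ge 1/4 .$$

### 3.2. Upper bounds

**Construction of the estimator.** After discarding observations and renumbering, we may assume $\delta\le\Delta_i\le3\delta$. Let $n$ be the smallest odd integer above $\delta^{-1/(1+2s)}$, and set

$$w=n^{-1/2},\qquad \ell=\delta^{1/2},\qquad \varepsilon=\ell/w\asymp w^{2s}\asymp\delta^{s/(1+2s)} .$$

Cut $[0,1]$ into $n$ equal *blocks*, numbered from $0$. Cut each block into $2r+4$ equal *pieces*, also numbered from $0$. Move every cut point to the nearest sampling time. Pieces $0$ and $2r+3$ are the *outer pieces* of the block, and the others form its *window*.

**1. One piece.** Let $S=[t_{i_0},t_{i_1}]$ be a piece, and let $\Gamma_i$ be the open interval between $X_{i-1}$ and $X_i$. Define the weighted crossing counts

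$$C_i(x)=\sum_{i_0<l\le i}(\pi\Delta_l/2)^{1/2}\,1\{x\in\Gamma_l\}.$$

Let $a=a(s,M)>0$ be the constant of Lemma 5 below. We say that $S$ *covers* an interval $H$ if $C_{i_1}\ge aw$ on $H$. For a function $f$ of time, put

$$\mathcal L_S(f,H)=\frac1{aw}\sum_{i_0<i\le i_1}\Delta_i f(t_i)\,1\{X_i\in H,\ C_{i-1}(X_i)<aw\}. \tag{3.1}$$

On average, step $i$ adds about $\sigma(t_i)\Delta_i$ to the area under $C$. This suggests that $\mathcal L_S(\sigma,H)$ is close to the length $|H|$ when $S$ covers $H$.

**2. One block.** Let $I$ be the closed interval between the values of $X$ at the two ends of piece $1$. For $0\le j\le r$, let $S_j$ be piece $2j+2$, and write $\mathcal L_j=\mathcal L_{S_j}$. The block is *regular* if, for every $j$, $S_j$ covers $I$ and $\mathcal L_j(1,I)\ge w$.

For a regular block, define a polynomial $Q$ of degree at most $r$ and a signed measure $\mu$ on $I$ by

$$\mathcal L_j(Q,I)=1\quad(0\le j\le r),\qquad \mu(H)=\mathcal L_0(Q,H). \tag{3.2}$$

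The system is nonsingular, because a solution of the homogeneous system has a zero in each $S_j$. We shall see that $Q\approx\sigma/|I|$ and $\mu(H)\approx|H|/|I|$.

**3. A lattice, from the even blocks.** We construct observed values $\dots<z_{-1}<z_0<z_1<\cdots$, and write $H_J=(z_{J-1},z_J]$. Start from $z_0=X_0$ and use the following rules:

- $z_1$ is the smallest $x>z_0$ with $\mathcal L_0(1,(z_0,x])\ge w$;
- for $J\ge1$, $z_{J+1}$ is the smallest $x>z_J$ with $\mu((z_J,x])\ge\mu(H_J)$;
- for $J\le0$, $z_{J-1}$ is the largest $x<z_J$ with $\mu([x,z_J))\ge\mu(H_{J+1})$.

Each step uses the earliest regular even block in which the rule can be applied, with $x$ observed in that block and all the points involved lying in its interval $I$. In each direction, we stop when no block qualifies.

**4. Calibration, from the odd blocks.** Suppose that $z_{J-1}$ and $z_{J+1}$ exist. An odd block is *eligible at level $J$* if its initial value lies in $[z_{J-1},z_J)$ and its final value in $[z_{J-1},z_{J+1}]$. It is *accepted* if, in addition,

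- it is regular and $I\supset[z_{J-1},z_{J+1}]$;
- each outer piece contains observed values on both sides of $z_J$.

Let $N_J$ be the number of blocks accepted at level $J$. Set $\hat\lambda_1=0$. In both directions, as long as $N_J>0$, set

$$\hat\lambda_{J+1}-\hat\lambda_J=\frac1{N_J}\sum_{k\text{ accepted at level }J}\log\frac{\mu_k(H_{J+1})}{\mu_k(H_J)} . \tag{3.3}$$

Thus $\hat\lambda_J$ estimates $\lambda_J=\log(d_J/d_1)$, where $d_J=|H_J|$.

**5. The estimators.** Among the accepted blocks whose level $J$ has $\hat\lambda_J$ defined, let $k=k(t)$ be the one whose starting time is nearest to $t$. Let $J=J(t)$ be its level. Put

$$\tilde\sigma(t)=e^{\hat\lambda_J}\frac{Q_k(t)}{\mu_k(H_J)},\qquad \hat\sigma^2=\tilde\sigma^2\Big/\int_0^1\tilde\sigma^2 . \tag{3.4}$$

To estimate the path, set $\hat z_0=0$ and $\hat z_J-\hat z_{J-1}=e^{\hat\lambda_J}$. For any observation $X_i\in H_J$, discarded or not, take the first block $k$ accepted at level $J$ and put

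$$\hat X_i=\frac1{\|\tilde\sigma\|_{L^2}}\Big(\hat z_{J-1}+e^{\hat\lambda_J}\frac{\mu_k((z_{J-1},X_i])}{\mu_k(H_J)}\Big).$$

An estimator is set to $0$ wherever its formula is undefined. All five steps use only the sampling times and comparisons between observed values.

**Theorem 1.** *Assume A1, with $s>1/2$, and A2. For every $p\in[1,\infty)$, the rank estimator (3.4) satisfies*

$$\|\hat\sigma^2-\bar\sigma^2\|_{L^p[0,1]}=O_P\big(\delta^{s/(1+2s)}\big).$$

By Proposition 1, when $\delta=O(1/m)$ the minimax rate in probability is $m^{-s/(1+2s)}$, whether one observes the values or only their ranks.

Let $\gamma(x)$ be the distance from $x$ to the complement of the range $X([0,1])$.

**Theorem 2.** *Under the same assumptions, for every fixed $\gamma_0>0$,*

$$\max_{i:\ \gamma(X_i)\ge\gamma_0}\Big|\hat X_i-\frac{X_i-X_0}{\|\sigma\|_{L^2}}\Big|=O_P\big(\delta^{s/(1+2s)}\big).$$

**Corollary.** *Let $Y$ solve (1.2), with $\sigma\in V$ and $\int_0^1\tilde b_t^2dt<\infty$ a.s. Suppose that $Y$ stays in an open interval on which the unknown function $h$ is positive and locally Lipschitz. For each such model, the estimator (3.4), computed from the ranks of the $Y_{t_i}$, has the rate of Theorem 1.*

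Indeed, $X_t=\int_{Y_0}^{Y_t}dy/h(y)$ has the same ranks as $Y$. It satisfies (1.1) with $b=\tilde b/h(Y)-h'(Y)\sigma^2/2$, which is a.s. square integrable in time.

**Remark.** The estimator uses $s$ and $M$. Our bounds hold in probability over Hölder balls, whereas Hoffmann (1997) bounds the expected loss over Besov balls. We make no claim about the expected loss of (3.4), or about $s\le1/2$.

## 4. Proofs

### 4.1. Proof of Propositions 1 and 2

• *Proposition 1.* Let $N=\lceil m^{1/(1+2s)}\rceil$. Take a smooth $\psi\neq0$ supported in $(0,1)$ with $\int\psi=0$, and set

$$\sigma_\omega^2(t)=1+cN^{-s}\sum_{k<N}\omega_k\psi(Nt-k),\qquad \omega\in\{0,1\}^N .$$

Then $\bar\sigma_\omega=\sigma_\omega$, and $\sigma_\omega\in V$ for small $c$. The observed increments are independent centred Gaussian variables, whose variances change with $\omega$ by factors $1+O(cN^{-s})$. Hence all Kullback divergences are $O(c^2mN^{-2s})=O(c^2N)$.

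The Varshamov–Gilbert bound gives $2^{N/8}$ of these functions at mutual $L^1$ distances of order $cN^{-s}$. Fano's lemma gives the result for small $c$ (Tsybakov, 2009, Chapter 2).

• *Proposition 2.* Compare $\sigma=1$ with $\sigma(t)=1+\theta t$, building the increments of both from the same standard Gaussian variables. For $|i-j|\le k$, the two versions of $X_j-X_i$ are Gaussian linear forms at an angle $O(\theta k/m)$. Their signs therefore differ with probability $O(\theta k/m)$.

There are at most $km$ such pairs. If $\theta$ is a small multiple of $k^{-2}$, all the comparisons agree with probability at least $1/2$. The two targets are at $L^1$ distance of order $\theta$, and the result follows. ∎

### 4.2. Proof of Theorem 1

We may assume $p\ge2$. Fix $\eta>0$, small in terms of $s$ and $p$, and put $\Lambda=\delta^{-\eta}$. Since $s>1/2$, we can arrange that

$$\varepsilon\Lambda^2=o(w). \tag{4.1}$$

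The constants in $\lesssim$ do not depend on $\delta$, on the scheme or on $\sigma\in V$. We write $\|\cdot\|_q$ for the norm of a random variable, where $q\ge2$ is arbitrary. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\delta^q)$ for every $q$. Throughout, $\delta$ is small.

• *Removing the drift.* Switch the drift off when $\int_0^tb_u^2du$ reaches $K$. By A2, this changes the path with uniformly small probability when $K$ is large. The law $P'$ of the modified path has relative entropy at most $\frac12E\int b^2/\sigma^2\le M^2K/2$ with respect to the driftless law $P_0$ (see, e.g., Lehec, 2013). Hence, for every event $A$,

$$P'(A)\le\frac{M^2K/2+\log2}{\log(1/P_0(A))}.$$

Uniform $O_P$ bounds under $P_0$ thus extend to A2. From now on, $b=0$ and $X_0=0$.

• *The error in one block.* For a piece $S$, define

$$E_S(H)=\mathcal L_S(\sigma,H)-\int_H\min\{C_{i_1}(x)/(aw),1\}\,dx .$$

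If $S$ covers $H$, this equals $\mathcal L_S(\sigma,H)-|H|$.

**Lemma 1.** *Let $H$ be a bounded interval determined by the path up to the start of $S$. Conditionally on that path, $\|E_S(H)\|_q\lesssim\ell\,(1+|H|/w)$.*

For a regular block starting at time $\tau$, put

$$\rho=|I|Q-\sigma,\qquad e(H)=|I|\mu(H)-|H|\quad(H\subset I).$$

**Lemma 2.** *There is a function $Z\ge1$ of the increments in the window, with $\|Z\|_q\lesssim1$, such that on a regular block*

$$|\rho(t)|\le Z\varepsilon\,(1+|t-\tau|/w^2)^s,\qquad |e(H)|\le|E_{S_0}(H)|+Z\ell$$

*for all $t\in[0,1]$ and all intervals $H\subset I$. Moreover, $e^*=\sup_{H\subset I}|E_{S_0}(H)|+Z\ell$ satisfies $\|e^*\|_q\lesssim\ell\Lambda^{1/2}$. In particular, $e^*\le\ell\Lambda$ w.o.p.*

*Proof.* By Lemma 1, $Z_0=1+\max_j|E_{S_j}(I)|/\ell$ has bounded moments. The functional $\pi_j=\mathcal L_j(\cdot,I)/\mathcal L_j(1,I)$ is a probability measure on $S_j$. By (3.2),

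$$|\pi_j(\rho)|=|E_{S_j}(I)|/\mathcal L_j(1,I)\le\varepsilon Z_0 .$$

Let $T$ be the Taylor polynomial of $\sigma$ at $\tau$, of degree $r$, so that $|\sigma(t)-T(t)|\lesssim|t-\tau|^s$. By the mean value theorem, the polynomial $|I|Q-T$ is $O(\varepsilon Z_0)$ at some point of each $S_j$. These $r+1$ points are at mutual distances of order $w^2$. Lagrange's formula gives the bound on $\rho$, with $CZ_0$ in place of $Z$.

Next, $e(H)=E_{S_0}(H)+\mathcal L_0(\rho,H)$, and

$$|\mathcal L_0(\rho,H)|\lesssim\varepsilon Z_0\,\mathcal L_0(\sigma,I)\lesssim\ell Z_0(Z_0+|I|/w).$$

We may therefore take $Z=CZ_0(Z_0+|I|/w)$.

Both terms in the definition of $E_{S_0}(H)$ increase with $H$, and the second is Lipschitz in the endpoints. Up to $O(\ell)$, the supremum is thus bounded by a maximum over $O((1+|I|/\ell)^2)$ intervals with endpoints in $\ell\mathbb Z$. Lemma 1 with a large exponent, applied conditionally on the path before $S_0$, gives the last bound. ∎

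• *The supply of blocks.* We use the following counting principle twice. A *success* is a step or a block having some prescribed property, determined by the path during that step or block.

**Lemma 3.** *Let $S$ be a time interval, $H$ a closed interval, $u>0$, and $c>0$ a constant. Suppose that after any stopping time $\tau$ with $X_\tau\in H$ and $[\tau,\tau+u]\subset S$, the interval $[\tau,\tau+u]$ contains a success with conditional probability at least $c$. Then, w.o.p., the number of successes in $S$ is at least*

$$\frac c{2u}\,\mathrm{Leb}\{t\in S:X_t\in H\}-\Lambda .$$

**Lemma 4.** *Let $L$ be the local time of a Brownian motion on $[0,1]$, and let $\gamma$ be the distance to the complement of its range. For every $\eta>0$, almost surely, $\inf_{\gamma(x)>0}L(x)/\gamma(x)^{1+\eta}>0$.*

Call a block with initial value $y$ *good* if it is regular, $I$ contains $[y-8Mw,y+8Mw]$, and each outer piece contains observed values on both sides of the latter interval.

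**Lemma 5.** *There are $a,c>0$, depending only on $s$ and $M$, with the following property. Conditionally on the initial and final values of a block, it is good with probability at least $c$, whenever these values differ by at most $4Mw$.*

Call a good block *perfect* if its total increment lies in $[0,w/(2M)]$. This property depends only on the increments within the block. The blocks are therefore perfect independently, with probabilities bounded below.

Let $L$ now denote the occupation density of $X$ on $[0,1]$. Within a factor $M^2$, it is a Brownian local time at time $\int\sigma^2\in[M^{-2},M^2]$. By Lemma 4 and scaling, the event

$$\max|X|\le K,\qquad \gamma(0)\ge1/K,\qquad \gamma^{1+\eta}/K\le L\le K \tag{4.2}$$

has probability tending to $1$ as $K\to\infty$, uniformly in $\sigma$. We fix $K$ and let the constants depend on it.

Let $H$ be a cell of the grid $(w/4M)\mathbb Z$, and fix a parity. After a visit to $H$ at time $\tau$, consider the first block of that parity starting after $\tau+w^2$. With conditional probability bounded below, it starts in $H$ and is perfect. Apply Lemma 3 with $u=5w^2$ to all the cells meeting $[-K,K]$. On (4.2), w.o.p.,

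$$\#\{\text{perfect blocks of the given parity starting in }H\}\gtrsim\gamma(x)^{1+\eta}/w \tag{4.3}$$

whenever $x\in H$ and $\gamma(x)\ge w\Lambda^3/2$. The term $-\Lambda$ has been absorbed, because the right side is then $\gtrsim\Lambda^2$.

Let $\Omega_0$ be the event on which (4.2) and (4.3) hold and $e^*\le\ell\Lambda$ in every block.

• *The lattice.* We work on $\Omega_0$. By construction,

$$\mathcal L_0(1,(z_0,z_1))<w\le\mathcal L_0(1,(z_0,z_1]),$$

so $w/M-\ell\Lambda\le d_1\le Mw+\ell\Lambda$. Similarly, for $J\ge1$ and as long as $d_J>\ell\Lambda$,

$$\mu((z_J,z_{J+1}))<\mu(H_J)\le\mu((z_J,z_{J+1}]).$$

This gives $|d_{J+1}-d_J|\le2\ell\Lambda$, and the same holds downwards.

While the spacings exceed $w/(2M)$, there are only $O(1/w)$ of them. Their total variation is then $O(\varepsilon\Lambda)=o(w)$, by (4.1). By induction, the whole lattice satisfies

$$\frac w{2M}\le d_J\le2Mw,\qquad|d_{J+1}-d_J|\le2\ell\Lambda . \tag{4.4}$$

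If $\gamma(z_J)\ge w\Lambda^3/2$, then (4.3) provides a perfect even block starting within $w$ of $z_J$. Its interval $I$ contains $[z_J-7Mw,z_J+7Mw]$, so the construction does not stop at $z_J$. The lattice therefore extends beyond $\{\gamma\ge w\Lambda^3\}$ on both sides.

A perfect odd block starting in $[z_{J-1},z_J)$ is accepted at level $J$, as soon as $z_{J+1}$ exists. By (4.4), this interval contains the interior of a grid cell. Hence

$$N_J\gtrsim\gamma(z_J)^{1+\eta}/w\qquad\text{if }\gamma(z_J)\ge w\Lambda^3 .$$

Let $R_J$ be the sum of the $1/N_j$ over the levels $j$ used to compute $\hat\lambda_J$. The function $\gamma$ is a tent with slopes $\pm1$, and only $O(\Lambda^3)$ lattice points have $\gamma<w\Lambda^3$. Summing the last bound, we get

$$R_J\lesssim\gamma(z_J)^{-\eta}\ \text{ if }\gamma(z_J)\ge w\Lambda^3,\qquad R_J\lesssim\Lambda^3\ \text{ whenever }\hat\lambda_J\text{ is defined}. \tag{4.5}$$

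• *Cancellation of the bias.* Let $\mathcal G$ be generated by the path on the even blocks. The lattice, the event (4.4) and the eligibility of the odd blocks are $\mathcal G$-measurable. Given $\mathcal G$, the odd blocks are independent Brownian bridges, in the clock $\int\sigma^2$.

**Lemma 6.** *Suppose that (4.4) holds. Consider a block eligible at level $J$, and let $A$ be the event that it is accepted. Conditionally on $\mathcal G$ and on $A$,*

$$\|Z\|_q\lesssim1,\qquad\|e(H_J)\|_q+\|e(H_{J+1})\|_q\lesssim\ell,\qquad\big|E[e(H_{J+1})-e(H_J)]\big|\lesssim\ell\varepsilon\Lambda^2 .$$

*Proof.* We condition on $\mathcal G$ throughout. A good eligible block is accepted, so $P(A)\ge c$ by Lemma 5. It is therefore enough to bound expectations restricted to $A$.

Take $z_J$ as the origin. The bridge goes from $\alpha$ to $\alpha'$, with $|\alpha|,|\alpha'|\le2Mw$. Write the path in the window as $y+\omega$, where $\omega$ starts at $0$ and ends at $\omega_*$. Let $v'$, $v''$ and $v$ be the integrals of $\sigma^2$ over the two outer pieces and over the block. All three are of order $w^2$.

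Let $\varphi_v$ be the $N(0,v)$ density, and let $\mathbb W$ be the unconditioned law of $\omega$. With respect to $dy\,\mathbb W(d\omega)$, the pair $(y,\omega)$ has density

$$\varphi_{v'}(y-\alpha)\,\frac{\varphi_{v''}(\alpha'-y-\omega_*)}{\varphi_v(\alpha'-\alpha)}\lesssim\varphi_{v'}(y-\alpha).$$

Its law is thus bounded by a constant times its law for an unconditioned path from $\alpha$. The bounds of Lemmas 1 and 2 carry over, and the moment bounds follow.

Define $A'\supset A$ like $A$, but only require that the continuous path hit $0$ in each outer piece. On $A'\setminus A$, the maximum or the minimum over an outer piece lies within one step's oscillation of $0$. These oscillations are at most $\ell\Lambda$ w.o.p. The extrema have densities $O(1/w)$, by the same domination, with time reversed for the last piece. Hence $P(A'\setminus A)\lesssim\varepsilon\Lambda$. Replacing $A$ by $A'$ changes the expectation by $O(\ell\varepsilon\Lambda^2)$.

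By the reflection principle, the density of $(y,\omega)$ on the event that both outer pieces hit $0$ is

$$\psi(y,\omega)=\frac{\varphi_{v'}(|\alpha|+|y|)\ \varphi_{v''}(|\alpha'|+|y+\omega_*|)}{\varphi_v(\alpha'-\alpha)} .$$

It satisfies

$$\psi(-y,-\omega)=\psi(y,\omega),\qquad\psi\lesssim\frac1w,\qquad\int|\psi(y+u,\omega)-\psi(y,\omega)|\,dy\lesssim\frac{|u|}w . \tag{4.6}$$

Regularity depends only on $\omega$, and is invariant under $\omega\mapsto-\omega$. Compute $I=I_\omega$ and $e=e_\omega$ from the path $\omega$. If $\omega$ is regular and $x\in I_\omega$, let $f_\omega(x)$ be $\operatorname{sign}(x)$ times the $e_\omega$-measure of the closed interval between $0$ and $x$. Otherwise let $f_\omega(x)=0$. Then $f_{-\omega}(-x)=-f_\omega(x)$ and $|f_\omega|\le e^*$.

The measure $e_\omega$ has finitely many atoms. Hence the expectation of $e(H_{J+1})-e(H_J)$ on $A'$ is $B(d_J,d_{J+1})$, where

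$$B(d,d')=\int\mathbb W(d\omega)\int_{\{y:\,[-d,d']\subset y+I_\omega\}}\big[f_\omega(d'-y)-2f_\omega(-y)+f_\omega(-d-y)\big]\,\psi(y,\omega)\,dy .$$

The substitution $(y,\omega)\mapsto(-y,-\omega)$ gives $B(d,d)=0$.

Now let $d'=d+u$. The domain of $y$ is an interval, one endpoint of which moves by $|u|$. In the term $f_\omega(d'-y)$, translate $y$ by $u$. This restores the argument of $f_\omega$, and shifts only $\psi$ and the domain. By (4.6),

$$|B(d,d+u)|\lesssim\frac{|u|}w\int e^*\,d\mathbb W .$$

Since $|u|\le2\ell\Lambda$, the right side is $O(\ell\varepsilon\Lambda^2)$. ∎

• *Summing the errors.* For a block $k$ accepted at level $J$, put $\zeta_k=(e_k(H_{J+1})-e_k(H_J))/d_J$. On $\Omega_0$, by (4.4),

$$\log\frac{\mu_k(H_{J+1})}{\mu_k(H_J)}=\log\frac{d_{J+1}+e_k(H_{J+1})}{d_J+e_k(H_J)}=\lambda_{J+1}-\lambda_J+\zeta_k+O(\varepsilon^2\Lambda^2). \tag{4.7}$$

Let $\mathcal H$ be generated by $\mathcal G$ and the acceptance indicators. It determines $N_J$, $k(t)$ and $J(t)$. Given $\mathcal H$, the odd blocks are still independent.

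Define $T_J$ by $T_1=0$ and the recursion (3.3), with $\zeta_k-E[\zeta_k\mid\mathcal H]$ in place of the logarithm. The squares of the coefficients in $T_J$ add up to $R_J$. Lemma 6 and the Marcinkiewicz–Zygmund inequality give, on (4.4),

$$E[\,|T_J|^p\mid\mathcal H]\lesssim\varepsilon^pR_J^{p/2}. \tag{4.8}$$

The conditional means of the $\zeta_k$ and the remainders in (4.7) are $O(\varepsilon^2\Lambda^2)$, and there are $O(1/w)$ levels. By (4.1), on $\Omega_0$,

$$|\hat\lambda_J-\lambda_J|\le|T_J|+\varepsilon,\qquad\max_J|\hat\lambda_J-\lambda_J|\lesssim\varepsilon\Lambda/w=o(1). \tag{4.9}$$

With $k=k(t)$ and $J=J(t)$, formula (3.4) reads

$$d_1\tilde\sigma(t)=e^{\hat\lambda_J-\lambda_J}\,\frac{\sigma(t)+\rho_k(t)}{1+e_k(H_J)/d_J}.$$

Let $w^2g(t)$ be the distance from $t$ to the start of block $k(t)$. On $\Omega_0$, Lemma 2 and (4.9) give $|d_1\tilde\sigma-\sigma|\lesssim\Xi$, where

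$$\Xi(t)=|T_J|+|e_k(H_J)|/w+Z_k\varepsilon(1+g(t))^s .$$

On the $\mathcal H$-measurable event where (4.4) holds and $k(\cdot)$ is defined, Lemma 6 and (4.8) yield

$$E\Big[\int_0^1\Xi^p\,dt\ \Big|\ \mathcal H\Big]\lesssim\varepsilon^p\int_0^1\Big(R_{J(t)}^{p/2}+(1+g(t))^{sp}\Big)dt . \tag{4.10}$$

• *The extremes of the path.* We show that the last integral is bounded in probability on $\Omega_0$. Let $w^2g_0(t)$ be the distance from $t$ to the nearest start of a perfect odd block, with $g_0=n$ if there is none. This variable has geometric tails, uniformly in $t$. Together with the Gaussian tail and small ball bounds, this shows that the following hold w.o.p.:

- $g_0\le\Lambda$ everywhere;
- $X$ oscillates by at most $w\Lambda$ on every time interval of length $w^2\Lambda$;
- $X$ oscillates by more than $2w\Lambda^4$ on every time interval of length $w^2\Lambda^9$.

Let $\mathcal T=\{t:\gamma(X_t)\ge w\Lambda^4\}$. For $t\in\mathcal T$, the nearest perfect odd block is accepted at a level where $\hat\lambda$ is defined. Hence $g(t)\le g_0(t)$, and therefore $\gamma(z_{J(t)})\ge\gamma(X_t)/2$. By (4.2) and (4.5), the contribution of $\mathcal T$ is at most a constant times

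$$\int_{\gamma>0}\gamma(x)^{-\eta p/2}dx+\int_0^1(1+g_0(t))^{sp}dt .$$

This is $O_P(1)$ when $\eta p<2$.

By (4.2), the complement of $\mathcal T$ has measure $O(w\Lambda^4)$. By the third property above, it contains no interval of length $w^2\Lambda^9$. On it we thus have $g\lesssim\Lambda^9$ and $R_{J(t)}\lesssim\Lambda^3$. Its contribution is $O(w\Lambda^{C(s,p)})$, which tends to $0$ for small $\eta$.

The conditional Markov inequality applied to (4.10) now shows that $\|\Xi\|_{L^p}=O_P(\varepsilon)$ on $\Omega_0$. Since $K$ is arbitrary,

$$\|d_1\tilde\sigma-\sigma\|_{L^p}=O_P(\varepsilon)\qquad\text{for every }p<\infty. \tag{4.11}$$

Using this with $2p$ gives $\|d_1^2\tilde\sigma^2-\sigma^2\|_{L^p}=O_P(\varepsilon)$. The normalization in (3.4) removes $d_1$, and Theorem 1 follows. ∎

### 4.3. Proof of Theorem 2

On $\Omega_0$, $\hat X_i$ is given by its formula whenever $\gamma(X_i)\ge\gamma_0$. By Lemma 2, (4.4) and (4.9), uniformly in such $i$,

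$$\big|\,d_1\|\tilde\sigma\|_{L^2}\hat X_i-X_i\big|\lesssim w\sum_J|T_J|+\varepsilon+\ell\Lambda .$$

By (4.8), the conditional mean of the first term is $\lesssim\varepsilon w\sum_JR_J^{1/2}$. By (4.5), this is $O(\varepsilon)$ on $\Omega_0$. Moreover, $\ell\Lambda=o(\varepsilon)$, $|X_i|\le K$, and $d_1\|\tilde\sigma\|_{L^2}=\|\sigma\|_{L^2}+O_P(\varepsilon)$ by (4.11). The result follows. ∎

## Appendix A

### A.1. Proof of Lemma 1

Let $v_i=\int_{t_{i-1}}^{t_i}\sigma^2$ and $\sigma_i=(v_i/\Delta_i)^{1/2}$, and let $\mathcal F_i$ be the past at time $t_i$. The sets $A_i=\{x\in H:C_i(x)<aw\}$ are adapted and decrease from $A_{i_0}=H$. Each increment of $C_i(x)$ is $O(\ell)$, so

$$\sum_i(\pi\Delta_i/2)^{1/2}|A_{i-1}\cap\Gamma_i|=\int_H\min(C_{i_1},aw)\,dx+O(\ell|H|). \tag{A.1}$$

Set

$$\xi_i=\Delta_i\sigma_i1\{X_i\in A_{i-1}\}-(\pi\Delta_i/2)^{1/2}|A_{i-1}\cap\Gamma_i| .$$

Then $\|\xi_i\|_q\lesssim\delta$ and $E[\xi_i\mid\mathcal F_{i-1}]=\int_{A_{i-1}}\kappa_i(x-X_{i-1})\,dx$, where

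$$\kappa_i(x)=\Delta_i^{1/2}\kappa(x/\sqrt{v_i}),\qquad\kappa(x)=\varphi_1(x)-\sqrt{\pi/2}\int_{|x|}^\infty\varphi_1 .$$

The function $\kappa$ is even, decreases rapidly and has integral zero. It is therefore the second derivative of an integrable function. By scaling, $\kappa_i$ is the second derivative of a function of $L^1$ norm $O(\delta^2)$. Consequently

$$\|\kappa_i*\varphi_v\|_{L^\infty}+\|(\kappa_i*\varphi_v)'\|_{L^1}\lesssim\delta^2v^{-3/2},\qquad\|\kappa_i\|_{L^\infty}+\|\kappa_i'\|_{L^1}\lesssim\ell .$$

Define $U_{i_1}=0$ and $U_{i-1}=\kappa_i+U_i*\varphi_{v_i}$. Expanding the recursion gives

$$\|U_i\|_{L^\infty}+\|U_i'\|_{L^1}\lesssim\ell+\sum_{j\ge1}\delta^2(j\delta)^{-3/2}\lesssim\ell .$$

Put $\chi_i(A,y)=\int_AU_i(x-y)\,dx$. For every bounded Borel set $A$, this function is $O(\ell|A|)$, and it is Lipschitz in $y$ with constant $O(\ell)$. By the recursion, the variables

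$$\xi_i'=\xi_i+\chi_i(A_{i-1},X_i)-\chi_{i-1}(A_{i-1},X_{i-1})$$

are martingale differences. Each is the sum of the conditionally centred versions of $\xi_i$ and $\chi_i(A_{i-1},X_i)$, so $\|\xi_i'\|_q\lesssim\delta$. Telescoping gives

$$\sum_i\xi_i=\sum_i\xi_i'+\chi_{i_0}(H,X_{i_0})-\sum_i\chi_i(A_{i-1}\setminus A_i,X_i).$$

The sets $A_{i-1}\setminus A_i$ are disjoint, so the last two terms are $O(\ell|H|)$. There are $O(w^2/\delta)$ steps, so Burkholder's inequality gives $\|\sum\xi_i'\|_q\lesssim\ell w$.

Combining this with (A.1) and dividing by $aw$ proves the lemma with $\sigma_i$ in place of $\sigma(t_i)$ in (3.1). Finally, $\sigma(t_i)/\sigma_i=1+O(\delta^{s\wedge1})=1+O(\varepsilon)$. The terms of (3.1) are nonnegative, so this replacement costs $O(\varepsilon|H|+\ell)$ in norm. ∎

### A.2. Proof of Lemma 3

Let $\tau_1$ be the first visit to $H$ in $S$, and let $\tau_{j+1}$ be the first visit at or after $\tau_j+u$. The intervals $[\tau_j,\tau_j+u]$ have disjoint interiors and cover all the visits. At least $\mathrm{Leb}\{t\in S:X_t\in H\}/u-1$ of them lie in $S$.

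Regard each of these as a trial, and extend the sequence by trials that always succeed. Every trial succeeds with conditional probability at least $c$. By Azuma's inequality and a union bound, w.o.p. the first $j$ trials contain at least $cj/2$ successes for every $j\ge\Lambda$. This implies the claim. ∎

### A.3. Proof of Lemma 4

The property is invariant under scaling. We may therefore stop the Brownian motion at an independent exponential time of parameter $1/2$, and condition on its final value $y$, say $y>0$.

Ray's theorem (Ray, 1963; Borodin and Salminen, 2002) then describes $L$ as a process in the space variable. We have $L(0)>0$. On $[0,y]$,

$$dL=2\sqrt L\,d\beta+(2-2L)\,dx ,$$

where $\beta$ is a Brownian motion. Moving outwards from $y$, or from $0$,

$$dL=2\sqrt L\,d\beta-2L\,dx$$

until absorption at $0$.

The first process is the squared norm of a planar Ornstein–Uhlenbeck process, and does not vanish. The second is absorbed at the end of the range, since the range is the support of $L$. In the clock $u=\int dx/L$, Itô's formula gives $\log L=2\beta'_u-2u+O(1)$, with $\beta'$ a Brownian motion. Thus $u\to\infty$ at absorption, and $L=e^{-(2+o(1))u}$. The remaining distance is $\gamma=\int_u^\infty L\,du'=e^{-(2+o(1))u}$.

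Hence $L=\gamma^{1+o(1)}$ at both ends of the range. In between, $L$ is continuous and positive. ∎

### A.4. Proof of Lemma 5

First leave the final value free. Consider $(X-y)/w$ on the block, with time divided by $w^2$. It is a Brownian motion run at a speed between $M^{-2}$ and $M^2$. Let $t'$ be the sampling time nearest to the middle of the last piece. We ask that this process

- go above $9M$ and below $-9M$ in piece $0$, and again in the last piece before $t'$;
- start piece $1$ in $[-10M,-9M]$ and end it in $[9M,10M]$;
- have occupation density at least $c_0$ on $[-11M,11M]$ during each $S_j$;
- stay bounded by $C_0$ up to $t'$.

Local time is continuous and positive inside the range. By the Markov property, these requirements hold with probability bounded below, for suitable $c_0$ and $C_0$ depending only on $s$ and $M$. We work on this event.

The oscillation of $X$ over each step is $o(w)$ w.o.p. This gives the condition on the outer pieces.

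Let $H$ be a closed cell of $\ell\mathbb Z$ within $[y-11Mw,y+11Mw]$. Call step $i$ a success if $\Gamma_i\supset H$. After a visit to $H$ at time $\tau$, the first step starting after $\tau+\delta$ is a success with probability bounded below. Lemma 3 thus applies with $u=7\delta$. The time spent in $H$ during $S_j$ is at least $c_0w\ell$, so w.o.p. $S_j$ contains at least $c_1w/\ell$ successes, where $c_1=c_1(s,M)$.

Each success adds at least $\ell$ to the crossing count on $H$. With $a=c_1$, every $S_j$ therefore covers $I$. By Lemma 1, w.o.p.,

$$\mathcal L_j(1,I)\ge(|I|-\ell\Lambda)/M\ge w ,$$

so the block is good.

We have obtained an event of probability bounded below, determined by the path up to $t'$, on which the block is good and $|X_{t'}-y|\le C_0w$. Now condition on a final value within $4Mw$ of $y$. On this event, the density of the bridge with respect to the free path up to $t'$ is bounded below. This proves the lemma. ∎
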